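\documentclass[12pt]{amsart}
\usepackage{amsfonts,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sd}{\mathbb{S}^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Rk}{\mathcal{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\hs}[1]{\|#1\|_{\mathrm{HS}}}
\newcommand{\tn}[1]{\|#1\|_{\mathrm{tr}}}
\newcommand{\app}[1]{\par\noindent\emph{[proof in the appendix \ref{#1}]}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\begin{document}

\title[The price of sparse orthonormal systems]{The price of sparse orthonormal systems in linear density estimation on a sphere}
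\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A density estimator on $\Sd$ ($d\ge2$) built on compactly supported wavelets is cheap, because an observation changes only a bounded number $k$ of coefficients. We find what this property costs in the constant of the $L^2$ risk. We consider linear series estimators built on arbitrary real orthonormal systems, and a known ball of $B^s_{2,\infty}(\Sd)$, $s>d/2$, defined by best polynomial approximation. When first the sample size and then $k$ tend to infinity, the best such estimator exceeds the minimax risk by the fraction $k^{-2/d+o(1)}$. The best one without weights exceeds the risk of the best unrestricted projection estimator by the fraction $k^{-2/(d-1)+o(1)}$. The second exponent also governs linear approximation by Parseval frames, a class that contains the stereographic wavelets of \'Cmiel, Dziedziul and Jarz\k{e}bkowska.
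\end{abstract}

\maketitle

\section{Introduction}

In this paper we ask how efficient a density estimator on $\Sd$, $d\ge2$, can be if it is as cheap to update as a wavelet estimator. \'Cmiel, Dziedziul and Jarz\k{e}bkowska \cite{CDJ} obtained the optimal rate on $B^s_{2,\infty}(\Sd)$, $s>d/2$, using Daubechies wavelets carried to the sphere by stereographic projections. The number of their scaling functions that do not vanish at a point is bounded independently of the sample size. For spherical harmonics this number tends to infinity. The rate does not see this difference, but we show that the constant does.

We begin with the class of estimators. The measure $\sigma$ on $\Sd$ is the uniform probability, and all functions on $\Sd$ are real.

\begin{definition}
Functions $\phi_1,\dots,\phi_m$ have \emph{overlap at most $k$} if at almost every point at most $k$ of them are nonzero. Let $X_1,\dots,X_n$ be i.i.d.\ with density $f$. A \emph{series estimator} is
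\begin{equation}\label{est}
f_n(x)=\frac1n\sum_{i=1}^nK(x,X_i),\qquad K(x,y)=\sum_{\nu=1}^m\tau_\nu\phi_\nu(x)\phi_\nu(y),
\end{equation}
where the orthonormal system $\{\phi_\nu\}$ and the real weights $\tau_\nu$ do not depend on the data. It is a \emph{projection estimator} if all $\tau_\nu=1$.
\end{definition}

Nothing is assumed about the shape, size or connectedness of the supports. This freedom is suggested by \cite{CDJ}, where a wavelet near the equator lives on a small set together with its mirror image.

Let $\Pi_l$ be the orthogonal projection onto spherical polynomials of degree less than $l$. We fix $s>d/2$ and $B>0$, and use the Besov balls
\begin{gather*}
\B=\Big\{g:\ \int g\,d\sigma=0,\quad \|g-\Pi_lg\|_2\le l^{-s}\ \text{ for } l=1,2,\dots\Big\},\\
\Sigma=\{f=1+Bg:\ g\in\B,\ f\ge0\}.
\end{gather*}
The risk of an estimator is $\sup_{f\in\Sigma}\E\|f_n-f\|_2^2$. Let $\Rk_n^*$ be its infimum over all estimators. Let $\mathcal W_n(k)$ and $\mathcal P_n(k)$ be its infima over series estimators and over projection estimators with overlap at most $k$.

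\begin{theorem}\label{T1}
Let $d\ge2$, $s>d/2$, $B>0$ and $\delta>0$. There are $c,C,k_0>0$ such that for all $k\ge k_0$
\[
\frac{c\,k^{-2/d}}{\log k}\le\liminf_{n\to\infty}\frac{\mathcal W_n(k)}{\Rk_n^*}-1\le\limsup_{n\to\infty}\frac{\mathcal W_n(k)}{\Rk_n^*}-1\le Ck^{-2/d+\delta}.
\]
\end{theorem}

\begin{theorem}\label{T2}
Under the same assumptions there are $c,C,k_0>0$ such that for all $k\ge k_0$
\[
c\,k^{-\frac2{d-1}}\le\liminf_{n\to\infty}\frac{\mathcal P_n(k)}{\mathcal P_n(\infty)}-1\le\limsup_{n\to\infty}\frac{\mathcal P_n(k)}{\mathcal P_n(\infty)}-1\le Ck^{-\frac2{d-1}+\delta}.
\]
\end{theorem}

So no series estimator with bounded overlap is asymptotically minimax on $\Sigma$, although the loss can be made arbitrarily small. On $\mathbb S^2$, a relative loss $\ve$ against the minimax risk takes $\ve^{-1+o(1)}$ updates per observation.

Stereographic wavelets form a redundant frame, so these two theorems do not apply to them. The approximation result behind Theorem \ref{T2} does. We identify a kernel with its integral operator and put
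\[
e(K)=\sup_{g\in\B}\|g-Kg\|_2,\qquad d_m=(d!\,m/2)^{-s/d}.
\]
The number $d_m$ is asymptotically the Kolmogorov $m$-width of $\B$, which is attained by spherical polynomials.

\begin{theorem}\label{T3}
Let $d\ge2$, $s>d/2$, $\delta>0$ and $k\ge1$. Consider kernels $K=\sum\phi_\nu\otimes\phi_\nu$ with at most $m$ terms and with $0\le K\le I$, for example partial sums of Parseval frames. Let $m\to\infty$. The following hold with $c,C,k_0>0$ independent of $k$.
\begin{enumerate}
\item If the overlap is at most $k$, then $\liminf e(K)/d_m\ge1+ck^{-2/(d-1)}$.
\item If $K$ vanishes outside a subset of $\Sd\times\Sd$ of measure $k/m$, then $\liminf e(K)/d_m\ge1+ck^{-1/d}$.
\item For $k\ge k_0$ there are orthonormal systems of $C^\infty$ functions with overlap at most $k$ for which $\limsup e(K)/d_m\le1+Ck^{-2/(d-1)+\delta}$.
\end{enumerate}
\end{theorem}

The kernels of \cite{CDJ} built on Daubechies wavelets of order $N$ satisfy the assumptions of (1) and (2) with $k=O(N^d)$. More generally, (2) applies with $2^dk$ in place of $k$ whenever each $\phi_\nu$ is supported in a cap of measure $k/m$. Hence systems of this usual kind cannot reach the exponent in (3).

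Let us comment on the scope. The theorems concern constants, so they refer to the norm chosen above. The estimators may depend on $s$ and $B$, and weights chosen from the data, as in thresholding, are not covered. The systems in the upper bounds oscillate very rapidly. They show that the exponents are sharp, and we do not propose them for computation.

The rate $n^{-2s/(2s+d)}$ was obtained adaptively with needlets in \cite{BKMP}, up to a logarithm, and without the logarithm in \cite{CDJ}. The frames in \cite{CDJ} come from \cite{BD} and were extended to manifolds in \cite{BDK}. Exact minimax constants go back to Pinsker \cite{Pi}; see \cite{EP} for densities and \cite{Kl} for white noise on the sphere. Our evaluation of $\Rk_n^*$ is a routine use of that method. In one variable, splines attain the widths of Sobolev classes exactly \cite{MM}. Huang \cite{Hu} proves a redundancy gap for stable sampling of spherical polynomials, which is a different restriction. We know of no earlier bounds on the efficiency in terms of the overlap. The constructions closest to ours are the orthonormal wave packets of Israel and Mayeli \cite{IM} on a cube, and the frames of Hughes, Israel and Mayeli \cite{HIM} on a ball. We need redundancy close to one, and to get it we construct orthonormal wave packets for simplices.

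Section 2 contains lower bounds for general kernels. In Section 3 we construct nested orthonormal systems with small overlap. In Section 4 we give a technical version of Theorem \ref{T1} and deduce Theorem \ref{T2}. The longer proofs are collected in Appendix A.

\section{Lower bounds for kernels}

Let $\Hs_l$ be the space of spherical harmonics of degree $l$. We put
\[
N_l=\dim\Hs_l\sim\frac{2l^{d-1}}{(d-1)!},\qquad D_l=\operatorname{rank}\Pi_l\sim\frac{2l^d}{d!},
\]
and we allow real $l$ in $\Pi_l$ and $D_l$. Since $\Pi_l(x,x)=D_l$,
\begin{equation}\label{nik}
\|g\|_\infty\le D_l^{1/2}\|g\|_2\qquad\text{if }g=\Pi_lg.
\end{equation}
In particular $\Sigma$ is bounded in $L^\infty$. We write $\|\cdot\|$, $\hs\cdot$ and $\tn\cdot$ for the operator, Hilbert--Schmidt and trace norms. Positive constants $c,C$ depend only on $d,s,B,\delta$.

The overlap enters the lower bounds through one inequality. If $\|\phi_\nu\|_2\le1$ and the overlap is at most $k$, then
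\begin{equation}\label{L1}
\sum_\nu\iint|\phi_\nu(x)\phi_\nu(y)|\,d\sigma\,d\sigma=\sum_\nu\|\phi_\nu\|_1^2\le\sum_\nu\sigma(\phi_\nu\ne0)\le k.
\end{equation}
The next lemma is a stable form of the classical growth of the Lebesgue constants of $\Pi_l$.

\begin{lemma}\label{Lker}
There are $c_0,C_0>0$ with the following property. Let $1\le b\le7$, $a\in\{0\}\cup[1,b]$, $(b-a)\rho\ge C_0$ and $\la\ge\la_0(\rho)$. If a kernel $G$ satisfies
\[
\hs{G-(\Pi_{b\la}-\Pi_{a\la})}^2\le c_0\la^d/\rho,
\]
then
\[
\iint|G|\,d\sigma\,d\sigma\ge c_0\rho^{(d-1)/2},\qquad(\sigma\otimes\sigma)(G\ne0)\ge c_0\rho^d\la^{-d}.
\]
\app{A1}
\end{lemma}

The second lemma says that an almost optimal kernel is close to some $\Pi_l$.

\begin{lemma}\label{Ltest}
Let $0\le K\le I$ have rank at most $m$, and define the integer $l$ by $D_l\le m+1<D_{l+1}$. There is $g\in\B$ such that $\|g\|_\infty=o(1)$ and
\[
\|g-Kg\|_2^2\ge d_m^2\Big(1+\frac sd\cdot\frac{\hs{K-\Pi_l}^2}m-o(1)\Big)
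\]
as $m\to\infty$, uniformly in $K$.
\app{A2}
\end{lemma}

Let $K$ be as in Theorem \ref{T3}(1). The condition $K\le I$ gives $\|\phi_\nu\|_2\le1$. We apply Lemma \ref{Lker} with $a=0$, $b=1$, $\la=l$ and $\rho=Ck^{2/(d-1)}$. For large $C$ its first conclusion contradicts \eqref{L1}. Hence for large $m$
\begin{equation}\label{far}
\hs{K-\Pi_l}^2\ge c\,m\,k^{-2/(d-1)}.
\end{equation}
Now Lemma \ref{Ltest} gives Theorem \ref{T3}(1). Part (2) follows in the same way from the second conclusion, with $\rho=Ck^{1/d}$.

\section{Orthonormal systems with small overlap on the sphere}

On a small cap, $\Pi_l$ behaves like the Fourier multiplier of a ball. Up to a relative error $\eta$, a ball is a union of about $\eta^{-(d-1)/2}$ simplices of angular width $\sqrt\eta$. This is the decomposition familiar from \cite{Fe}. We want each simplex to add very little to the overlap, and to use almost no more functions than its volume requires.

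The hyperplanes $\xi_i=\xi_j$ divide $(0,1)^d$ into simplices $\Delta_1,\dots,\Delta_{d!}$, which differ by permutations of coordinates. We treat all of them at once.

\begin{lemma}\label{Lsimplex}
For $0<\eta<1/2$ there is an orthonormal system in the complex space $L^2((0,1)^d)$ with the following properties.
\begin{enumerate}
\item Its closed span contains every function which, in each $\Delta_\kappa$, vanishes wherever some barycentric coordinate is less than $\eta$.
\item It consists of at most $C\log^d(1/\eta)$ families $\{\Psi_\nu\}$. In each family $\nu$ runs over a translate of a lattice in $\R^d$. The densities of these lattices have sum at most $1$.
\item In each family, $\Psi_\nu$ is a sum of at most $C$ \emph{pieces}
\[
c_\nu|\det T|^{-1/2}A(\xi)e^{-2\pi i\nu\cdot\xi},\qquad|c_\nu|=1,
\]
where the function $A$ and the matrix $T$ do not depend on $\nu$. The support of $A$ lies inside one $\Delta_\kappa$. The function $A\circ T$ is supported in a cube of side $2$, and its derivatives of each order are bounded independently of $\eta$.
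\item For every piece, every barycentric coordinate $b$ of its simplex and every $\xi\in\supp A$,
\begin{equation}\label{whit}
|\nabla(b\circ T)|\le C\,b(\xi).
\end{equation}
Moreover, for $x\in\R^d$ and $r>0$,
\begin{equation}\label{count}
\#\{\nu:|T^t(x-\nu)|\le r\}\le(2r+1)^d.
\end{equation}
\end{enumerate}
\app{A3}
\end{lemma}

The proof repeatedly inserts an arc into a circle, using smooth rotations of the kind found in \cite{AWW,Wi}. The place of insertion depends on the preceding variables. On the sphere, the $d!$ simplices will represent one frequency simplex over $d!$ different spatial tiles.

The wave packets obtained in this way have tails, and they are orthonormal only in a space larger than $L^2(\Sd)$. The next lemma removes both defects. It uses random sparsification, as is done for matrices in \cite{AM}. The random choices are only pairwise independent, which preserves orthogonality exactly and allows a deterministic bound on the overlap.

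\begin{lemma}\label{Lthin}
Let $Y$ be the disjoint union of $\Sd$ and countably many copies of $\R^d$. Let $\{e_\nu\}$ be a finite real orthonormal system in $L^2(Y)$, and let $p_\nu:Y\to[0,1]$ be measurable functions with
\[
\sum_\nu p_\nu\le k,\qquad q_\nu:=\int_Ye_\nu^2/p_\nu<\infty\qquad(0/0=0).
\]
Let $\mathcal F\subset L^2(\Sd)$ be compact and $\ve>0$. Then there is an orthonormal system $\{\phi_\nu\}\subset C^\infty(\Sd)$ with overlap at most $8k+4$ such that
\[
\big|\lan f,\phi_\nu\ran-q_\nu^{-1/2}\lan f,e_\nu|_{\Sd}\ran\big|\le\ve\qquad\text{for all $f\in\mathcal F$ and all $\nu$}.
\]
\app{A4}
\end{lemma}

The two lemmas lead to a multiresolution with finitely many levels. Put $\B'=\{a+g:|a|\le1/B,\ g\in\B\}$.

\begin{theorem}\label{Tmra}
Let $\delta>0$, let $\eta>0$ be small enough and let $\eta\le h\le1$. Put $r_j=(1+h)^j$ and let $J\ge0$ satisfy $r_J\le\eta^{-3}$. For all large $\la$ there is an orthonormal system in $C^\infty(\Sd)$ with overlap at most
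\[
Ch^{-1}\eta^{-(d-1)/2-\delta}
\]
and with increasing subsets whose projection kernels $K_0,\dots,K_J$ satisfy
\begin{gather}
\sup_{f\in\B'}\|f-K_jf\|_2\le(1+C\eta)(\la r_j)^{-s},\label{bias}\\
\int|K_j(x,x)-D_{\la r_j}|\,d\sigma(x)\le C\eta D_{\la r_j}.\label{diag}
\end{gather}
\app{A5}
\end{theorem}

By \eqref{diag}, $K_0$ has rank at most $(1+C\eta)D_\la$. Taking $h=1$, $J=0$ and the smallest $\eta$ allowed by $k$, we get Theorem \ref{T3}(3), since $\delta$ is arbitrary.

\section{Estimators of a density function}

The estimator \eqref{est} satisfies
\begin{equation}\label{risk}
\E\|f_n-f\|_2^2=\|f-Kf\|_2^2+\frac1n\sum_\nu\tau_\nu^2\operatorname{Var}\phi_\nu(X_1).
\end{equation}
Moving a weight to the nearest point of $[0,1]$ increases neither term, so we assume $0\le\tau_\nu\le1$. The last sum equals $\int K^2(x,x)f\,d\sigma-\|Kf\|_2^2$, where $K^2$ is the square of the operator. Denote the risk by $\Rk_n(K)$. Averaging \eqref{risk} over $f=1\pm Bg$ gives
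\begin{equation}\label{sym}
\Rk_n(K)\ge B^2\|g-Kg\|_2^2+\frac{\tr K^2-2}n\qquad(g\in\B,\ B\|g\|_\infty\le1).
\end{equation}

We can now deduce Theorem \ref{T2}. The risk of projection estimators tends to zero only if $m\to\infty$. So \eqref{sym} and Lemma \ref{Ltest}, together with the kernels $\Pi_l$, show that
\[
\mathcal P_n(\infty)\sim\min_m\,(B^2d_m^2+m/n).
\]
For overlap at most $k$, \eqref{far} multiplies the first term by at least $1+ck^{-2/(d-1)}$. This multiplies the minimum, asymptotically, by the power $d/(2s+d)$ of that factor, which proves the lower bound. Theorem \ref{Tmra} with $h=1$, $J=0$ gives
\[
\Rk_n(K_0)\le(1+C\eta)(B^2\la^{-2s}+D_\la/n),
\]
because $\Sigma$ is bounded in $L^\infty$. Optimizing in $\la$ proves the upper bound.

For estimators with weights we put
\begin{gather*}
\gamma=2s+d,\qquad\la=\big(s(d-1)!\,B^2n\big)^{1/\gamma},\qquad\tau(x)=\frac1{1+x^\gamma},\\
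\Rk_n^\circ=\frac{2\la^d}{(d-1)!\,n}\int_0^\infty\tau(x)x^{d-1}dx.
\end{gather*}

\begin{theorem}\label{Ttech}
Let $d\ge2$, $s>d/2$, $B>0$, $\delta>0$, and let $\ve>0$ be small enough.
\begin{enumerate}
\item For all large $n$ there is a series estimator with overlap at most $C\ve^{-d/2-\delta}$ and risk at most $(1+\ve)\Rk_n^\circ$.
\item $\Rk_n^*\sim\Rk_n^\circ$.
\item If $\mathcal W_n(k)<(1+\ve)\Rk_n^\circ$ for infinitely many $n$, then
\[
k\ge c\,\ve^{-d/2}\big(\log(1/\ve)\big)^{-(d-1)/2}.
\]
\end{enumerate}
\app{A6}
\end{theorem}

Theorem \ref{T1} follows, because the last inequality fails for $\ve=k^{-2/d}/\log k$ and large $k$. The proof also explains the exponent. The weights must descend in about $\ve^{-1/2}$ steps, and each step costs an overlap of about $\ve^{-(d-1)/2}$.

\appendix

\section{Mathematical Proofs}

\subsection{Proof of Lemma \ref{Lker}}\label{A1}
For an integer $l\ge1$, the kernel $\Pi_l(x,y)$ is the multiple of the Jacobi polynomial $P_{l-1}^{(d/2,d/2-1)}(x\cdot y)$ that equals $D_l$ at $x=y$. We use the Mehler--Heine formula \cite[Theorem 8.1.1]{Sz},
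\[
l^{-\alpha}P_l^{(\alpha,\beta)}(\cos(t/l))\to(t/2)^{-\alpha}J_\alpha(t)\quad\text{locally uniformly},
\]
and the expansion $J_{d/2}(t)=(2/\pi t)^{1/2}(\cos(t-t_0)+O(1/t))$. Let $x,y$ be at distance $t/\la$, where $\rho\le t\le2\rho$. For $\la\ge\la_0(\rho)$ we get
\begin{gather*}
(\Pi_{b\la}-\Pi_{a\la})(x,y)=c_d\la^dt^{-(d+1)/2}\big(u(t)+O(1/\rho)\big),\\
u(t)=b^{(d-1)/2}\cos(bt-t_0)-a^{(d-1)/2}\cos(at-t_0).
\end{gather*}
The function $u$ is bounded, and for large $C_0$ its mean square on $[\rho,2\rho]$ is at least $1/4$. So $|u|\ge1/4$ on a fixed proportion of this interval. Hence there is $\Omega\subset\Sd\times\Sd$ of measure at least $c\rho^d\la^{-d}$ on which
\[
|\Pi_{b\la}-\Pi_{a\la}|\ge2\theta,\qquad\theta=c\la^d\rho^{-(d+1)/2}.
\]
If $|G|<\theta$ on half of $\Omega$, the squared Hilbert--Schmidt distance is at least $c\la^d/\rho$. This is excluded for small $c_0$. Thus $|G|\ge\theta$ on half of $\Omega$, and both conclusions follow.

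\subsection{Proof of Lemma \ref{Ltest}}\label{A2}
There is a polynomial $v$ of degree at most $l$ and of norm $1$ which is orthogonal to the constants and to the range of $K$. In each $\Hs_i$, $1\le i<l$, choose $N_i-1$ orthonormal functions orthogonal to $v$. Call all these functions $Y_j$. With independent random signs $\epsilon_j$ put
\[
g=l^{-s}v+a\sum_j\epsilon_jY_j,\qquad a^2=\frac{2s}d\cdot\frac{l^{-2s}}{D_l}.
\]
For $1\le i\le l$ we have $1-D_i/D_l\le d(1-i/l)+o(1)$, and therefore
\[
\|g-\Pi_ig\|_2^2\le l^{-2s}\big(1+2s(1-i/l)+o(1)\big)\le(1+o(1))\,i^{-2s}.
\]
For $i>l$ the left side is zero. So $g\in(1+o(1))\B$, and $\|g\|_\infty=O(l^{d/2-s})$ by \eqref{nik}. Since $Kv=0$,
\begin{equation}\label{signs}
\E\|g-Kg\|_2^2\ge l^{-2s}+a^2\big(\hs{(I-K)\Pi_l}^2-l\big).
\end{equation}
Let $P$ be the orthogonal projection onto the range of $K$. Then
\begin{align*}
\hs{K(I-\Pi_l)}^2\le\hs{P(I-\Pi_l)}^2&=\tr P-D_l+\hs{(I-P)\Pi_l}^2\\
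&\le m-D_l+\hs{(I-K)\Pi_l}^2.
\end{align*}
Hence $\hs{K-\Pi_l}^2\le2\hs{(I-K)\Pi_l}^2+o(m)$. We insert this in \eqref{signs}, noting that $l=o(m)$ and $l^{-s}\sim d_m$. It remains to choose the signs and to divide $g$ by $1+o(1)$.

\subsection{Proof of Lemma \ref{Lsimplex}}\label{A3}
Let $w_j=100^{-j}$ for $j\ge1$, and let $J>d$ be minimal with $w_{J-d+1}<\eta$. Put $w_0=1-w_1-\dots-w_J$ and $H_j=w_0+\dots+w_j$. Fix a smooth nondecreasing function $\vartheta$ equal to $0$ on $(-\infty,-1/4]$ and to $\pi/2$ on $[1/4,\infty)$.

\smallskip
\emph{Inserting an arc.} For $1\le j\le J$ define
\begin{align*}
\alpha_j(y)&=\sin\vartheta\Big(\frac y{w_j}-\frac12\Big)\cos\vartheta\Big(\frac{y-H_j}{w_j}+\frac12\Big),\\
\beta_j(y)&=\cos\vartheta\Big(\frac y{w_j}-\frac12\Big)\sin\vartheta\Big(\frac y{w_j}+\frac12\Big).
\end{align*}
Fix a point $u_j\in[0,1)$. Let $g$ have period $H_{j-1}$, and let $g_1(t+w_j)=-g_1(t)$. The functions
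\begin{align*}
U_jg(t)&=\sum_{l\in\Z}\alpha_j(t-u_j-lH_j)\,g\big(t-(l+\tfrac12)w_j\big),\\
Z_jg_1(t)&=\sum_{l\in\Z}\beta_j(t-u_j-lH_j)\,g_1(t-lH_j)
\end{align*}
have period $H_j$. The map $(g,g_1)\mapsto F=U_jg+Z_jg_1$ is unitary for the $L^2$ norms over intervals of lengths $H_{j-1}$, $w_j$ and $H_j$. Indeed, let $t_\pm=u_j\pm w_j/2+x$ with $|x|<w_j/4$, and write $\vartheta=\vartheta(x/w_j)$. Then
\[
\begin{pmatrix}F(t_+)\\F(t_-)\end{pmatrix}=
\begin{pmatrix}\sin\vartheta&\cos\vartheta\\\cos\vartheta&-\sin\vartheta\end{pmatrix}
\begin{pmatrix}g(u_j+x)\\g_1(t_+)\end{pmatrix}.
\]
On the rest of a period, $F(t)=g_1(t)$ for $|t-u_j|\le w_j/4$, and $F(t)=g(t-w_j/2)$ for $3w_j/4\le t-u_j\le H_j-3w_j/4$. Every value of $g$ and $g_1$ is used exactly once.

Let $e_\nu(t)=e^{-2\pi i\nu t}$. Since $H_J=1$, the functions
\begin{align*}
\psi_{0,\nu}&=w_0^{-1/2}U_J\cdots U_1e_\nu,&&\nu\in w_0^{-1}\Z,\\
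\psi_{j,\nu}&=w_j^{-1/2}U_J\cdots U_{j+1}Z_je_\nu,&&\nu\in w_j^{-1}(\Z+\tfrac12),\quad1\le j\le J,
\end{align*}
form an orthonormal basis of $L^2(0,1)$.

\smallskip
\emph{The form of $\psi_{j,\nu}$.} We expand the sums for $t\in(0,1)$. By downward induction, only indices $l_J,l_{J-1},\ldots\in\{-2,-1,0,1\}$ occur. Each term is $w_j^{-1/2}e_\nu(t)$ times a constant of modulus one times
\begin{equation}\label{prod}
\beta_j(t-u_j-l_j+\epsilon_j)\prod_{q>j}\alpha_q(t-u_q-l_q+\epsilon_q),
\end{equation}
with the first factor omitted for $j=0$. Here
\[
\epsilon_q=l_q(1-H_q)-\sum_{q'>q}(l_{q'}+\tfrac12)w_{q'},\qquad|\epsilon_q|<w_q/20.
\]
The constants do not depend on $t$ or on the points $u_q$. The factor $\alpha_q$ vanishes unless $l_q=\lfloor t-u_q\rfloor$ and $\dist(t-u_q,\Z)\ge w_q/5$. For this $l_q$ it equals $1$ when $\dist(t-u_q,\Z)\ge w_q$. The factor $\beta_j$ vanishes unless $|t-u_j-l_j|\le w_j$.

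Suppose that the sequence $u_q$ has period $d$, and that $j\le J-d$. Then every point of the sequence occurs among $u_{j+1},\dots,u_{j+d}$. On the support of \eqref{prod}, the position of $t$ relative to all these points is therefore fixed, and
\begin{equation}\label{away}
\dist(t-u_q,\Z)\ge w_{j+d}/5\ge cw_j\qquad\text{for all }q.
\end{equation}
In a nonzero term the indices $l_q$ with $q>j+d$ are determined by this position, and their factors equal $1$ near the support. So there are at most $C$ terms, each with at most $d+1$ factors that matter.

\smallskip
\emph{Several variables.} Put $\xi_0=0$ and
\[
\Psi_\nu(\xi)=\prod_{i=1}^d\psi_{j_i,\nu_i}(\xi_i).
\]
In the $i$-th factor we use the sequence $u_q$ of period $d$ that lists $\xi_0,\dots,\xi_{i-1}$, padded with copies of $\xi_0$. Integrating first in $\xi_d$, then in $\xi_{d-1}$, and so on, we see that these functions form an orthonormal basis of $L^2((0,1)^d)$. We keep the families $(j_1,\dots,j_d)$ with all $j_i\le J-d$. The density of a family is $\prod w_{j_i}$, which gives (2).

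Put $\rho_{ia}=\dist(\xi_i-\xi_a,\Z)$. The barycentric coordinates of $\xi$ are the gaps between the points $\xi_0,\dots,\xi_d$ on $\R/\Z$. A discarded function vanishes unless some $\rho_{ia}<\eta$ with $a<i$, which gives (1).

The pieces are the products of terms \eqref{prod}. Let $\xi_{a_i}$ be the point $u_{j_i}$ of the $i$-th factor, with $a_i=0$ if $j_i=0$. Define $T$ by
\[
\xi=Tz,\qquad z_i=(\xi_i-\xi_{a_i})/w_{j_i}.
\]
On the support of a piece, $z$ stays in a cube of side $2$. The matrix $T$ is triangular with diagonal $(w_{j_i})$, which gives \eqref{count}. We claim that on the support
\begin{equation}\label{roots}
|\nabla_z(\xi_i-\xi_a)|\le C\rho_{ia},\qquad0\le a<i\le d.
\end{equation}
We have $\xi_i-\xi_a=w_{j_i}z_i+(\xi_{a_i}-\xi_a)$. By \eqref{away}, $w_{j_i}\le C\rho_{ia}$, and so $\rho_{a_ia}\le\rho_{ia}+w_{j_i}\le C\rho_{ia}$. Thus \eqref{roots} follows by induction on $i$, and it implies \eqref{whit}. Finally, a factor $\alpha_q$ or $\beta_q$ in the variable $\xi_i-\xi_a$ is locally constant unless $\rho_{ia}\le w_q$. In that case \eqref{roots} bounds all its derivatives in $z$. This proves (3) and (4).

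\subsection{Proof of Lemma \ref{Lthin}}\label{A4}
With an equivalent probability measure, $Y\setminus\Sd$ is isomorphic to $(\Sd,\sigma)$ up to null sets. After multiplication by the square root of the density, we may regard $e_\nu$ as a pair $(e_\nu^0,e_\nu^1)$ of functions on $\Sd$, with $e_\nu^0=e_\nu|_{\Sd}$. Likewise $p_\nu=(p_\nu^0,p_\nu^1)$. The assumptions are unchanged.

Given numbers $p_\nu\in[0,1]$ with sum at most $k$, there are pairwise independent Bernoulli variables with these means, of which at most $4k+2$ equal $1$. To see this, divide the indices greedily into at most $2k+1$ groups, each with sum at most $1$, and treat the groups independently. Within a group, select the pair $\{\nu,\mu\}$ with probability $p_\nu p_\mu$, select the singleton $\{\nu\}$ with probability $p_\nu(1-\sum_{\mu\ne\nu}p_\mu)$, and otherwise select nothing.

At each $x$ take such variables $\beta_\nu^0$ and $\beta_\nu^1$ for $p^0(x)$ and $p^1(x)$, and an independent random sign $\epsilon$. Put
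\[
\Phi_\nu=\beta_\nu^0e_\nu^0/p_\nu^0+\epsilon\,\beta_\nu^1e_\nu^1/p_\nu^1.
\]
At most $8k+4$ of these numbers are nonzero, and
\[
\E\Phi_\nu=e_\nu^0,\qquad\int\E\Phi_\nu\Phi_\mu\,d\sigma=q_\nu\delta_{\nu\mu}.
\]
There are finitely many outcomes $\omega$. By the theorem of Dvoretzky, Wald and Wolfowitz \cite{DWW}, for finitely many bounded functions $F(x,\omega)$ on a nonatomic finite measure space there is a measurable choice $\omega(x)$ with $\int F(x,\omega(x))=\int\E F(x,\cdot)$. We divide $\Sd$ into countably many sets on which the $\Phi_\nu$ are bounded. On each of them we apply the theorem to the products $\Phi_\nu\Phi_\mu$, and to the products of $\Phi_\nu$ with harmonics up to a large degree. After division by $q_\nu^{1/2}$ we obtain the required system, except for smoothness.

The sets on which a given subfamily is nonzero and the other functions vanish form a finite partition. Approximate them from inside by compact sets that avoid a tiny closed cap. Choose disjoint open neighbourhoods of these compact sets, also avoiding the cap. Approximating there by smooth functions keeps the overlap, and makes arbitrarily small errors in the scalar products. For each pair $\nu\ne\mu$ choose a bump in the cap, with disjoint supports for different pairs. Add small multiples of it to $\phi_\nu$ and $\phi_\mu$ so as to cancel their scalar product. The overlap on the cap is at most $2$, and normalization ends the proof.

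\subsection{Proof of Theorem \ref{Tmra}}\label{A5}
Put $\ve_0=\eta^{4s+1}$ and $t=\eta^{-\delta/(2d)}$. Fix an even $M\ge4s+1$, independent of $\eta$, such that $t^{d-2M}\le\ve_0^2$. After $\eta$ and $h$ we shall choose a large number $L$, and after that $\la$. We use $\hat g(\xi)=\int g(x)e^{-2\pi ix\cdot\xi}dx$ and write $F(D)$ for the Fourier multiplier $F$. Complex $L^2$ spaces are regarded as real $L^2$ spaces on two copies of $\R^d$. In Steps 1--4 we define real linear isometries $V_1,\dots,V_4$.

\smallskip
\emph{Step 1. Charts.} Take the Voronoi cells of a fine maximal separated subset of $\Sd$. Choose smooth functions $\theta_\alpha$ with $\sum\theta_\alpha^2=1$, supported in thin neighbourhoods of the cells. We can arrange that the supports have overlap at most $C$ and total measure at most $1+\eta$, and that each has a stereographic chart with distortion at most $1+\eta$. Dilate the charts by $\la/2\pi$, and let $\Omega_\alpha\subset\R^d$ be the image of $\supp\theta_\alpha$. Let $g_\alpha$ be $\theta_\alpha f$ written in the chart and multiplied by the square root of the Jacobian. We put
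\[
V_1f=g=(g_\alpha)_\alpha,\qquad\mathcal E_f(r)^2=\sum_\alpha\int_{|\xi|>r}|\hat g_\alpha|^2.
\]

A polynomial $f$ of degree less than $\ell$, $\ell\ge1$, satisfies $\|\nabla^qf\|_2\le\ell^q(1+C_q/\ell)\|f\|_2$. This follows by integrating by parts and commuting covariant derivatives. The Leibniz rule, the chain rule and Plancherel's theorem then give
\begin{equation}\label{bern}
\mathcal E_f(r)\le\Big(\frac{(1+\eta)\ell}{\la r}\Big)^q\Big(1+\frac{C_{q,\eta}}\ell\Big)\|f\|_2.
\end{equation}
For $f\in\B'$ take $\ell=\la r/(1+\eta)^2$ and apply \eqref{bern} to the dyadic blocks of $\Pi_\ell f$. We get
\[
\mathcal E_f(r)\le\ell^{-s}+C(1+\eta)^{-q}\ell^{-s}\sum_{i\ge0}2^{-i(q-s)}\big(1+2^iC_{q,\eta}/\ell\big).
\]
With $q$ large in terms of $\eta$, this yields
\begin{equation}\label{tail}
\mathcal E_f(r)\le(1+C\eta)(\la r)^{-s}\qquad(f\in\B',\ \la r\ge C_\eta).
\end{equation}
The remaining isometries act in each chart separately.

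\smallskip
\emph{Step 2. Low frequencies.} Let $\varphi\in C^M$ be a tensor product Daubechies scaling function which reproduces polynomials of degree less than $M$, see \cite{Dau}. Let $P$ be the projection onto the span of the orthonormal functions
\begin{equation}\label{dau}
\eta^{d/2}\varphi(\eta x-z),\qquad z\in\Z^d.
\end{equation}
Put $g^\perp=g-Pg$ and $V_2g=(Pg,g^\perp)$. We use the standard estimates
\begin{gather*}
\|g^\perp\|_2\le C\eta^{-q}\|\nabla^qg\|_2\quad(q\le M),\\
\|\nabla^MPg\|_2\le C\min\big(\|\nabla^Mg\|_2,\ \eta^M\|g\|_2\big).
\end{gather*}
The first one with $q=1$ gives, by duality,
\begin{equation}\label{low}
\int_{|\xi|\le C\eta\ve_0}|\widehat{g^\perp}|^2\le C\ve_0^2\|g^\perp\|_2^2.
\end{equation}
For $g=V_1f$ we split $\hat g$ at $|\xi|=\eta$ and use \eqref{tail}. The frequencies below $C_\eta/\la$ contribute only $O_\eta(\la^{-M})$. So for $f\in\B'$ and large $\la$,
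\begin{equation}\label{res}
\|g^\perp\|_2\le C(\eta\la)^{-s},\qquad\|\nabla^MPg\|_2\le C\eta^M(\eta\la)^{-s}.
\end{equation}
The maps $V_3$ and $V_4$ leave the component $Pg$ unchanged.

\smallskip
\emph{Step 3. Simplices.} Take the regular subdivision of the boundary of the cross-polytope with $\lceil\eta^{-1/2}\rceil$ parts on each edge, and project its vertices onto $\mathbb S^{d-1}$. There are at most $C\eta^{-(d-1)/2}$ facets. The vertices $v_1,\dots,v_d$ of a facet have mutual distances at most $C\sqrt\eta$, and $|\det(v_1,\dots,v_d)|\ge c\eta^{(d-1)/2}$. List them according to a fixed ordering of all pairs $\{\pm v\}$. The simplices
\[
\operatorname{conv}(r_{j-1}v_1,\dots,r_{j-1}v_a,\ r_jv_a,\dots,r_jv_d),\qquad1\le a\le d,\quad j\in\Z,
\]
form a centrally symmetric face-to-face triangulation $\{S_i\}$ of $\R^d\setminus\{0\}$. We call $j$ the level, and we write $S_{-i}=-S_i$.

Near a vertex $rv$, divide lengths by $hr$ along $v$ and by $\sqrt\eta\,r$ across $v$. Since $h\ge\eta$, the nearby simplices then have diameters at most $C$ and volumes at least $c$. So their barycentric coordinates and the piecewise linear hat functions of their vertices have bounded gradients. Let $b_{i,v}$ be the barycentric coordinates of $S_i$, and put $S_i^+=\{b_{i,v}\ge-4\eta\text{ for all }v\}$. It follows that $S_i^+$ meets at most $C$ sets $S_l^+$, and that for $\xi\in S_i^+\cap S_l^+$
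\begin{equation}\label{near}
|b_{l,w}|\le C\text{ on }S_i,\qquad|b_{i,v}(\xi)|\le C\eta\ \text{ if $v$ is not a vertex of }S_l.
\end{equation}
For the last bound, note that the hat function of $v$ equals $b_{i,v}$ on $S_i$ and vanishes on $S_l$, while $\xi$ is within $C\eta$ of both simplices.

With $\vartheta$ from \ref{A3} put
\[
\zeta_i=\prod_v\sin\vartheta\Big(\frac{b_{i,v}}\eta+\frac12\Big),\qquad\chi_i=\zeta_i\Big(\sum_l\zeta_l^2\Big)^{-1/2}.
\]
Then $\zeta_i=1$ on $S_i$, and $b_{i,v}\ge-\eta$ on $\supp\chi_i$. Let $\mathcal I$ contain one index from each pair $\pm i$. Since $g^\perp$ is real,
\[
V_3g^\perp=(g_i)_{i\in\mathcal I},\qquad g_i=\sqrt2\,\chi_i(D)g^\perp,
\]
defines an isometry. We shall use only the indices $i\in\mathcal I$ whose level $j$ satisfies $\eta\ve_0\le r_j\le r_J$. Their number is at most
\begin{equation}\label{number}
Ch^{-1}\eta^{-(d-1)/2}\log(1/\eta).
\end{equation}

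\smallskip
\emph{Step 4. Tiles.} Fix such an $i$. Take an affine map of $S_i^+$ onto the closure of $\Delta_1$, with linear part $R$. Composing it with permutations of coordinates, we get maps $F_\kappa$ onto the closures of all $\Delta_\kappa$. Tile $\R^d$ by lattice translates $Q$ of $R^t[-L,L]^d$. Choose smooth functions $\theta_Q$ with $\sum\theta_Q^2=1$ and gradients $O_\eta(1/L)$, supported in the tiles enlarged by the factor $1+\eta$. Put $V_4g_i=(\theta_Qg_i)_Q$. On unused indices $V_4$ is the identity.

Group the tiles into blocks $Q_1,\dots,Q_{d!}$ of consecutive tiles in a row. For $\Psi_\nu$ from Lemma \ref{Lsimplex} and for a block, define a vector $y$ in the target space of $V_4$ as follows. Its component $Q_\kappa$ is the inverse Fourier transform of
\[
|\det R|^{1/2}(\mathbf 1_{\Delta_\kappa}\Psi_\nu)\circ F_\kappa,
\]
translated by the centre of $Q_\kappa$. Its other components are zero. We keep $y$ and $\sqrt{-1}\,y$ when $|\nu|_\infty\le(1+2\eta)L$. All these vectors, together with the functions \eqref{dau} in the component $Pg$, form a real orthonormal system.

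A block has volume $d!(2L)^d|\det R|=(2L)^d/|S_i^+|$. By Lemma \ref{Lsimplex}(2), for large $L$ the number of vectors of index $i$ per unit volume is at most
\begin{equation}\label{dens}
(1+C\eta)\,|S_i\cup S_{-i}|.
\end{equation}
For large $L$ we also have
\begin{equation}\label{capt}
\sum_{y\text{ of index }i}\lan V_4g_i,y\ran^2\ge(1-\ve_0^2)\|g_i\|_2^2.
\end{equation}
To prove this, take a smooth $\tilde\chi$ equal to $1$ on $\supp\chi_i$ and supported where the barycentric coordinates of $S_i^+$ are at least $\eta$. By Lemma \ref{Lsimplex}(1), the vector $(\tilde\chi(D)\theta_Qg_i)_Q$ lies in the span obtained by keeping all $\nu$. It differs from $V_4g_i$ by the commutators $[\tilde\chi(D),\theta_Q]g_i$, whose total norm is $O_\eta(1/L)\|g_i\|_2$. The components of a discarded vector are sums of translates of fixed Schwartz functions, centred at distance at least $c_\eta L$ from $\supp\theta_Q$. So the sum of their squared norms on $\supp\theta_Q$ tends to zero as $L\to\infty$. This gives \eqref{capt}.

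In the chart $\alpha$ we finally keep the functions \eqref{dau} whose supports meet $\Omega_\alpha$, and the blocks within distance $\sqrt\la$ of $\Omega_\alpha$. The system is now finite.

\smallskip
\emph{Step 5. The overlap.} If $V$ is an isometry, so is $y\mapsto(V^*y,\ y-VV^*y)$. This is Naimark's dilation. We apply it with $V_4$, then apply it with $V_3$ to the first component, and continue with $V_2$ and $V_1$. We obtain an orthonormal system $\{e_y\}$ on a space $Y$ as in Lemma \ref{Lthin}, with
\[
\lan f,e_y|_{\Sd}\ran=\lan V_4V_3V_2V_1f,y\ran.
\]
We need pointwise bounds for all components of $e_y$.

Let $\psi$ come from one piece of a vector $y$ of index $i$. After the change of variables,
\[
\hat\psi=c\,|\det T|^{-1/2}A(\xi)e^{-2\pi ix_0\cdot\xi},\qquad|c|=1,\quad\supp A\subset S_i^+,
\]
and \eqref{whit} becomes
\begin{equation}\label{whit2}
|\nabla(b_{i,v}\circ T)|\le C\big(|b_{i,v}(\xi)|+\eta\big),\qquad\xi\in\supp A.
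\end{equation}
Call a function $F$ \emph{tame} if $F\circ T$ and its derivatives of each order are bounded on $T^{-1}\supp A$, independently of $\eta$ and $h$. For such $F$, integration by parts gives
\[
|F(D)\psi|\le C\omega,\qquad\omega(x)=|\det T|^{1/2}\big(1+|T^t(x-x_0)|\big)^{-M}.
\]

Let $r=r_j$, where $j$ is the level of $S_i$. By \eqref{whit2}, $\|T\|\le Cr$, so $(r/|\xi|)^M$ is tame. Every $\chi_l$ is tame as well. It is enough to check the factors of $\zeta_l$ at points $\xi\in\supp A\cap\supp\zeta_l$. The factor of a vertex $w$ is locally constant unless $|b_{l,w}(\xi)|\le\eta$. In that case write
\[
b_{l,w}=\sum_vb_{l,w}(v)\,b_{i,v},
\]
with the sum over the vertices of $S_i$. A common vertex $v$ has coefficient $\delta_{vw}$. The other vertices have bounded coefficients and $b_{i,v}(\xi)=O(\eta)$, by \eqref{near}. Hence every $b_{i,v}$ that occurs is $O(\eta)$ at $\xi$. Now \eqref{whit2} gives $|\nabla(b_{l,w}\circ T)|\le C\eta$, as required.

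For $F\in C_c^\infty$ we have
\[
\big|[F(D),\theta_Q]\psi(x)\big|\le C\|\nabla\theta_Q\|_\infty\int|z||\check F(z)|\,\omega(x-z)\,dz\le C_{F,\eta}L^{-1}\omega(x).
\]
So for large $L$ the bound $|F(D)(\theta_Q\psi)|\le C\omega$ holds for the finitely many multipliers $\chi_i$, $\chi_l\chi_i$ and $(r/|\xi|)^M\chi_i$.

This controls the components created by $V_4$, which only multiplies by the functions $\theta_Q$. It also controls those created by $V_3$. Indeed, for $u$ in the component $i$ we have $V_3^*u=\sqrt2\operatorname{Re}\chi_i(D)u$, and the component $l$ of $V_3V_3^*u$ is
\[
(\chi_l\chi_i)(D)u+\overline{(\chi_{-l}\chi_i)(D)u}.
\]
At most $C$ components are nonzero in these two steps.

Next, the dilation for $V_2$ replaces a function $u$ by $u-Pu$ and $Pu$. Let $u=\chi_i(D)(\theta_Q\psi)$. Then $|u|\le C\omega$, and $u=r^{-M}\Delta^{M/2}\tilde u$ with $|\tilde u|\le C\omega$. The kernel $P(x,z)$ vanishes for $|x-z|>C/\eta$, and its derivatives of order $q\le M$ are $O(\eta^{d+q})$. Estimating directly or integrating by parts, we get
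\[
|Pu|\le C\min\big(1,(\eta/r)^M\big)(1+r/\eta)^M\omega\le C\omega.
\]
Finally, the dilation for $V_1$ acts pointwise and preserves the sum of squares of the components, up to the Jacobians.

Define
\[
p_y(x)=\min\Big(1,\ \sum_{\text{pieces of }y}t^M\big(1+|T^t(x-x_0)|\big)^{-M}\Big).
\]
We use this function on all copies of $\R^d$ that belong to the chart $\alpha$ of $y$. On $\Sd$, and on the components created by $V_1$ in other charts, we use its transfer restricted to $\supp\theta_\alpha$. Elsewhere $p_y=0$. By the bounds above,
\[
q_y-1=\int_Ye_y^2\Big(\frac1{p_y}-1\Big)\le C\int_{1+|z|>t}t^{-M}(1+|z|)^{-M}dz\le C\ve_0^2.
\]
By \eqref{count}, the pieces of one index, one family and one tile contribute at most $Ct^d$ to $\sum_yp_y(x)$. The tiles whose triples do not contain $x$ contribute $O_\eta(L^{d-M})$ altogether. For the vectors \eqref{dau} let $p_y$ be the indicator of $\{e_y\ne0\}$. They contribute at most $C$, and for them $q_y=1$ exactly. By \eqref{number},
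\[
\sum_yp_y\le Ch^{-1}\eta^{-(d-1)/2}\,t^d\log^{d+1}(1/\eta)\le Ch^{-1}\eta^{-(d-1)/2-\delta}.
\]

We apply Lemma \ref{Lthin} with a sufficiently small $\ve$. For $\mathcal F$ we take the union of $\B'$ and the unit ball of polynomials of degree less than $\la r_J$. Let $K_j$ be the projection onto the span of the functions $\phi_y$ that come from \eqref{dau} and from simplices of level at most $j$.

\smallskip
\emph{Step 6. Proof of \eqref{bias}.} Put $\rho_j=(1-C\eta)r_j$. The functions $\chi_{\pm i}^2$ of the used indices of level at most $j$ have sum $1$ on $\{C\eta\ve_0\le|\xi|\le\rho_j\}$. The function $g_\alpha^\perp$ is supported within distance $C/\eta$ of $\Omega_\alpha$. By Step 5, the squared coefficients of the discarded blocks therefore have sum $O_{\eta,L}(\la^{3d/2-M})\|g^\perp\|_2^2$, and $M>2d$.

We have $\|f\|_2^2=\|Pg\|_2^2+\|g^\perp\|_2^2$, and the vectors \eqref{dau} account for all of $\|Pg\|_2^2$. So \eqref{low}, \eqref{capt} and the bound on $q_y$ give, for $f\in\mathcal F$,
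\[
\|f\|_2^2-\|K_jf\|_2^2\le\sum_\alpha\int_{|\xi|>\rho_j}|\widehat{g_\alpha^\perp}|^2+C\ve_0^2\|g^\perp\|_2^2+\la^{-2M}.
\]
The last term is the error from Lemma \ref{Lthin}. Since $\rho_j\ge1/2$,
\begin{equation}\label{main}
\|f-K_jf\|_2\le\mathcal E_f(\rho_j)+C\|\nabla^MPg\|_2+C\ve_0\|g^\perp\|_2+\la^{-M}.
\end{equation}
Now \eqref{bias} follows from \eqref{tail} and \eqref{res}, because $\ve_0(\eta\la)^{-s}\le\eta(\la r_j)^{-s}$.

\smallskip
\emph{Step 7. Proof of \eqref{diag}.} The volume of the unit ball in $\R^d$ times the area of $\Sd$ equals $2(2\pi)^d/d!$. The simplices of level at most $j$ lie in the ball of radius $r_j$, and the functions \eqref{dau} have density $\eta^d$. So Step 1 and \eqref{dens} give
\begin{equation}\label{rank}
\int K_j(x,x)\,d\sigma=\operatorname{rank}K_j\le(1+C\eta)D_{\la r_j}.
\end{equation}
Let $\ell=\la\rho_j/(1+\eta)^2$. By \eqref{main}, and by \eqref{bern} with large $q$, we have $\|(I-K_j)\Pi_\ell\|\le C\eta$. Moreover
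\[
K_j(x,x)\ge\|(K_j\Pi_\ell)(x,\cdot)\|_2^2\ge D_\ell-2D_\ell^{1/2}\|((I-K_j)\Pi_\ell)(x,\cdot)\|_2.
\]
The integral of the last term is at most $2D_\ell^{1/2}\hs{(I-K_j)\Pi_\ell}\le C\eta D_\ell$. Thus the negative part of $K_j(x,x)-D_{\la r_j}$ has integral at most $C\eta D_{\la r_j}$. Together with \eqref{rank}, this proves \eqref{diag}.

\subsection{Proof of Theorem \ref{Ttech}}\label{A6}
(1) Apply Theorem \ref{Tmra} with $h=\sqrt\eta$ and with $\eta\la$ in place of $\la$. Put $x_j=\eta r_j$, and let $J$ be the first index with $x_J\ge1/\eta$. Let $\tau_0=1$, $\tau_j=\tau(x_j)$ for $1\le j\le J$, and $\tau_{J+1}=0$. The kernel
\[
K=K_0+\sum_{j=1}^J\tau_j(K_j-K_{j-1})
\]
defines a series estimator with overlap at most $C\eta^{-d/2-\delta}$. Summation by parts gives
\begin{gather*}
\|f-Kf\|_2^2=\sum_{j=0}^J\big((1-\tau_{j+1})^2-(1-\tau_j)^2\big)\|f-K_jf\|_2^2,\\
K^2=\sum_{j=0}^J(\tau_j^2-\tau_{j+1}^2)K_j,
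\end{gather*}
with nonnegative coefficients. Let $\tilde\tau=\tau_j$ on $(x_{j-1},x_j]$, where $x_{-1}=0$, and let $\tilde\tau=0$ beyond $x_J$. By \eqref{bias}, \eqref{diag}, \eqref{risk} and the definition of $\la$,
\[
\Rk_n(K)\le(1+C\eta)\frac{2\la^d}{(d-1)!\,n}\int_0^\infty\big[(1-\tilde\tau)^2x^{-\gamma}+\tilde\tau^2\big]x^{d-1}dx.
\]
The bracket equals $\tau+(1+x^{-\gamma})(\tilde\tau-\tau)^2$. We have $|\tilde\tau-\tau|\le Ch\min(x^\gamma,x^{-\gamma})$ on $(x_0,x_J]$, and the same bound without $h$ elsewhere. So the second summand contributes $O(\eta)$ to the integral. We take $\eta=c\ve$.

\smallskip
(2) In view of (1), only the lower bound is needed. Put
\[
c_l=B^2\big(l^{-2s}-(l+1)^{-2s}\big)/N_l,\qquad\text{so that }nc_l\sim(l/\la)^{-\gamma}.
\]
Let $\{Y_j\}$ be an orthonormal basis of harmonics, with degrees $l_j$. Fix a large $\Lambda$ and let
\[
f=1+\sum_{\la/\Lambda\le l_j<\Lambda\la}c_{l_j}^{1/2}Z_jY_j.
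\]
The variables $Z_j$ are i.i.d., with a smooth symmetric compactly supported density, variance less than $1$ and Fisher information at most $1+\ve$. We have $\|f-1\|_2=O(\la^{-s})$, so $f\to1$ uniformly by \eqref{nik}. Hence the Fisher information of the sample for each coefficient is $n(1+o(1))$.

The van Trees inequality \cite{GL} bounds the Bayes quadratic risk of a coefficient below by the reciprocal of the sum of the mean sample information and the prior information. So the Bayes risk is at least
\[
\frac{1-o(1)}{1+\ve}\sum_{\la/\Lambda\le l<\Lambda\la}\frac{N_lc_l}{1+nc_l}.
\]
By the law of large numbers, $f\in\Sigma$ with probability tending to $1$. An estimator may be projected onto the convex hull of the support of the prior, after which its loss is $O(\la^{-2s})$. So the event $f\notin\Sigma$ is negligible. We let $\Lambda\to\infty$ and $\ve\to0$.

\smallskip
(3) Let $K$ have overlap at most $k$ and satisfy $\Rk_n(K)\le(1+\ve)\Rk_n^\circ$, where $n$ is large. Put $W=(I-K)^2$.

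\smallskip
\emph{Step 1. Gaussian test functions.} Let $K_*$ act on $\Hs_l$ by $\tau(l/\la)$. Let $\Gamma_0$ act on $\Hs_l$ by $c_l$ for $\la/\Lambda\le l<\Lambda\la$, and by $0$ otherwise. Put $K'=n\Gamma_0(I+n\Gamma_0)^{-1}$. We choose $\Lambda>6$ so large that
\[
\tr K'\ge n\Rk_n^\circ-\ve\la^d,\qquad\hs{K'-K_*}^2\le\ve\la^d.
\]
Call an operator $\Gamma\ge0$, supported on the same degrees as $\Gamma_0$, \emph{admissible} if
\[
\tr\big(\Gamma(I-\Pi_l)\big)\le B^2l^{-2s}\ \text{ for all }l,\qquad\|\Gamma\|=o(\la^{-2s}).
\]
Let $G$ be a centred Gaussian polynomial with such a covariance. For every symmetric contraction $S$, the variance of $\lan SG,G\ran$ is at most $2\|\Gamma\|\tr\Gamma=o(\la^{-4s})$. We apply this to $S=W$, and to $S=I-\Pi_l$ with $l/\la$ in a fine finite grid. By monotonicity in $l$ and by \eqref{nik}, with probability tending to $1$
\[
G\in(1+o(1))B\B,\qquad\|G\|_\infty=o(1),\qquad\lan WG,G\ran=\tr(\Gamma W)+o(\la^{-2s}).
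\]
So \eqref{sym} gives $n\Rk_n(K)\ge n\tr(\Gamma W)+\tr K^2-o(\la^d)$. Completing the square, we have
\[
n\tr(\Gamma_0W)+\tr K^2=\tr K'+\hs{(K-K')(I+n\Gamma_0)^{1/2}}^2.
\]
Consequently, for every admissible $\Gamma$,
\begin{equation}\label{var}
\hs{K-K'}^2+n\tr\big((\Gamma-\Gamma_0)W\big)\le C\ve\la^d.
\end{equation}
Let $v(x)=(1-\tau(x))^2$, a function with positive derivative for $x>0$. The operator $W_*=(I-K_*)^2$ acts on $\Hs_l$ by $v(l/\la)$. The choice $\Gamma=\Gamma_0$ gives
\begin{equation}\label{second}
\hs{W-W_*}^2\le C\ve\la^d.
\end{equation}

\smallskip
\emph{Step 2. A trace norm estimate.} Let $Q=\Pi_{6\la}-\Pi_\la$, and call the degrees in $[\la,6\la)$ the band. For an operator $S$, let $S^\circ$ act on each $\Hs_l$ by the normalized trace of the compression of $S$ to $\Hs_l$. Let $v_l$ be the eigenvalues of $W^\circ$.

We use \eqref{var} twice. First take
\[
S=\operatorname{sign}\big(Q(W-W^\circ)Q\big),\qquad\Gamma=\Gamma_0+\frac cn(S-S^\circ).
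\]
For small $c$ this operator is nonnegative, and it has the same trace as $\Gamma_0$ on each $\Hs_l$. So it is admissible, and we get $\tn{Q(W-W^\circ)Q}\le C\ve\la^d$.

Next, for $l$ in the band put $\bar v_l=\max_{\la\le l'\le l}v_{l'}$. Move the trace $N_lc_l$ of $\Gamma_0$ from $\Hs_l$ to a space $\Hs_{l'}$ where this maximum is attained, and spread it uniformly there. The tails do not increase, and the norm is $O(\la^{-2s+1-d})$. So the new operator is admissible, and we get $\sum N_l(\bar v_l-v_l)\le C\ve\la^d$, with the sum over the band.

Let $\bar W$ act by $\bar v_l$ in the band and by $v(l/\la)$ outside it. Put $Z=W-\bar W$. We have shown that $\tn{QZQ}\le C\ve\la^d$. Since $\|QZQ\|\le1$, the same bound holds for $\hs{QZQ}^2$. As $\bar W-W_*=Q(W-W_*-Z)Q$, \eqref{second} gives
\begin{equation}\label{three}
\tn{QZQ}+\hs{\bar W-W_*}^2+\hs Z^2\le C\ve\la^d.
\end{equation}

\smallskip
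\emph{Step 3. Spectral projections.} We compare $W$ and $\bar W$ through their joint distribution, a device used by Connes \cite{Co}. Complete $\{\phi_\nu\}$ to an orthonormal basis, giving the new functions weight $0$. Write $W\phi_\nu=W_\nu\phi_\nu$ and $\bar WY_j=\bar W_jY_j$, and put
\[
\mu_{\nu j}=\lan\phi_\nu,Y_j\ran^2,\qquad x_{\nu j}=W_\nu-\bar W_j.
\]
Then $\sum\mu_{\nu j}x_{\nu j}^2=\hs Z^2$.

Let $F$ be the spectral projection of $W$ for the interval $[v(2),v(5)]$. Outside the band, the eigenvalues of $W_*$ are at distance at least $c$ from this interval. So \eqref{second} gives $\hs{(I-Q)F}^2\le C\ve\la^d$, and hence
\[
\tn{QZF}\le\tn{QZQ}+\hs Z\hs{(I-Q)F}\le C\ve\la^d.
\]
Let $\sum'$ be the sum over pairs with $F\phi_\nu=\phi_\nu$ and $QY_j=Y_j$. For real $t$,
\[
\sum\nolimits'\mu_{\nu j}x_{\nu j}e^{itx_{\nu j}}=\tr\big(e^{-it\bar W}QZFe^{itW}\big).
\]
Together with \eqref{three}, this shows that
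\[
\Big|\sum\nolimits'\mu_{\nu j}x_{\nu j}\sin(tx_{\nu j})\Big|\le C\ve\la^d\min(t,1),\qquad t>0.
\]
We integrate against $dt/t$ over $(0,1/\ve)$. The integral $\int_0^yu^{-1}\sin u\,du$ is nonnegative for $y\ge0$, and at least $1/2$ for $y\ge1$. Also $\sum'\mu_{\nu j}\le C\la^d$. Therefore
\begin{equation}\label{first}
\sum\nolimits'\mu_{\nu j}|x_{\nu j}|\le C\ve'\la^d,\qquad\ve'=\ve\log(1/\ve).
\end{equation}

For $a\in[v(3),v(4)]$ let $P_a$ be the spectral projection of $W$ for $(-\infty,a)$. Since $\bar v_l$ is nondecreasing, the corresponding projection of $\bar W$ is $\Pi_{l(a)}$ for an integer $l(a)\in[\la,6\la+1]$. The number $\hs{P_a-\Pi_{l(a)}}^2$ is the sum of $\mu_{\nu j}$ over the pairs for which $a$ separates $W_\nu$ from $\bar W_j$. If such a pair does not occur in $\sum'$, one of these two eigenvalues lies outside $[v(2),v(5)]$, and then $|x_{\nu j}|\ge c$. So \eqref{three} and \eqref{first} give
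\[
\int_{v(3)}^{v(4)}\hs{P_a-\Pi_{l(a)}}^2\,da\le C\ve'\la^d.
\]
By \eqref{three} and the Cauchy--Schwarz inequality we also have
\[
\int_{v(3)}^{v(4)}|l(a)-\la v^{-1}(a)|\,da\le1+\sum_{\la\le l<6\la}|\bar v_l-v(l/\la)|\le C\sqrt\ve\,\la.
\]

\smallskip
\emph{Step 4. Counting.} On half of the interval $[v(3),v(4)]$, both integrands are at most four times their means. In this set we can choose $a_0<\dots<a_q$ with gaps at least $C_1\sqrt\ve$ and with $q\ge c\ve^{-1/2}$. If $C_1$ is large, then $l(a_i)-l(a_{i-1})\ge\sqrt\ve\,\la$. The kernels $G_i=P_{a_i}-P_{a_{i-1}}$ satisfy
\[
\hs{G_i-(\Pi_{l(a_i)}-\Pi_{l(a_{i-1})})}^2\le C\ve'\la^d.
\]
Lemma \ref{Lker} applies with $\rho=c/\ve'$, because $\sqrt\ve\,\rho\ge C_0$ for small $\ve$. Since $a_q<1$, the kernels $G_i$ are sums of $\phi_\nu\otimes\phi_\nu$ over disjoint subsets of the original system. By \eqref{L1},
\[
k\ge\sum_{i=1}^q\iint|G_i|\,d\sigma\,d\sigma\ge c\,\ve^{-1/2}\big(\ve\log(1/\ve)\big)^{-(d-1)/2},
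\]
which proves (3).

\end{document}
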